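# Cores of Approximately Convex Games With Restricted Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how the core theorems for convex $n$-person games deteriorate when the convexity inequalities hold only approximately. Suppose each inequality may fail by $\varepsilon$. If the feasible coalitions are closed under union and intersection and the inequality is required of all pairs, then some allocation satisfies every coalition up to $(1+o(1))\,\varepsilon\log_2\log_2 n$. For Faigle's general convex games on crossing families, under his necessary condition on cross-free collections, the error is $(\frac12+o(1))\,\varepsilon\sqrt n$. Both leading terms are best possible. The second bound rests on a sandwich theorem for intersecting families whose error has the optimal order $\varepsilon\log n$. We also treat non-negative cost games on crossing families in which merging two crossing coalitions saves at least a fraction $\theta$ of the cost of their intersection. There the worst ratio of the cheapest cover to the total stable charge has order $(\log n)^{\log_2(2-\theta)}$.

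*Zusammenfassung:* Wir untersuchen $n$-Personenspiele, deren Konvexitätsungleichungen nur näherungsweise gelten. Für additive Fehler bestimmen wir asymptotisch genau, wie weit die Kernbedingungen abgeschwächt werden müssen, und zwar auf Mengenverbänden sowie, unter Faigles notwendiger Bedingung, auf kreuzenden Familien. Für nichtnegative Kostenspiele auf kreuzenden Familien mit relativem Fehler ermitteln wir die genaue Größenordnung des Defizits.

*Key words:* restricted cooperation, approximate core, approximate convexity, sandwich theorem, polarization.

## 1 Introduction

Shapley (1971) proved that a convex game has a non-empty core. Faigle (1989) carried this theorem over to games in which only some coalitions are feasible. Following Edmonds and Giles (1977), he required the inequality

$$v(A)+v(B)\le v(A\cup B)+v(A\cap B)$$

only for crossing pairs. He showed that the core of such a game is non-empty unless a cross-free collection of coalitions already claims too much. In practice, however, the worth of a coalition is rarely convex exactly. We therefore ask what remains of these theorems when each inequality may fail by an amount $\varepsilon$. How much must the coalitions concede before an acceptable allocation exists?

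When all coalitions of the $n$ players are feasible, the marginal vectors give a concession of order $n\varepsilon$ (cf. Ajayi, Lee and Schaefer 2019). Replacing the game by a nearby convex one cannot give a logarithmic bound: Chierichetti, Dasgupta and Kumar (2020) showed that the distance to convexity is $O(n^2\varepsilon)$ and can be $\Omega(\sqrt n\,\varepsilon)$. If the approximate inequality holds in both directions on all subsets, the theorem of Kalton and Roberts (1983) gives $O(\varepsilon)$ (see also Feige, Feldman and Talgam-Cohen 2020). A different relaxation, in which some inequalities are dropped and the others kept exact, is studied by Mizutani (2024) and Bando et al. (2026).

In Section 2 we prove a sandwich theorem for approximately convex functions on intersecting families. Under the obvious condition on partitions, its error is $O(\varepsilon\log n)$, and this order is optimal. In Section 3 we use it to show that the worst-case concession on crossing families, under Faigle's cross-free condition, is $\frac12\varepsilon\sqrt n+O(\varepsilon\log n)$. In Section 4 the feasible coalitions are closed under union and intersection and the inequality is required of all pairs. The answer then drops to $(1+o(1))\,\varepsilon\log_2\log_2 n$. Thus two core theorems that are close relatives when $\varepsilon=0$ differ enormously in their stability. It also follows that the Kalton–Roberts theorem has no one-sided version independent of $n$.

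Section 5 treats relative errors in non-negative cost games on crossing families. We find the exact exponent in a scale of bounds that leads from the convex case to the set cover theorem of Lovász (1975) and Chvátal (1979).

All upper bounds come from one device: we uncross two independent copies of a *random* coalition. The membership probabilities then follow the recursion $q\mapsto 2q-q^2,\ q^2$. This is Arıkan's (2009) polarization of the erasure channel, and we borrow his basic estimate. A comparison of random sets of densities $q$ and $q^2$ was also used for subadditive valuations by Dütting, Kesselheim and Lucier (2020).

## 2 An Approximate Sandwich Theorem

Let $S$ be a set with $n\ge1$ elements and let $\varepsilon\ge0$. We write $1_A$ for the indicator function of $A\subseteq S$, and $x(A)=\sum_{s\in A}x_s$ for $x\in\mathbb R^S$.

A family $G$ of non-empty subsets of $S$ is *intersecting* if $A\cup B\in G$ and $A\cap B\in G$ whenever $A,B\in G$ and $A\cap B\ne\emptyset$. A function $g:G\to\mathbb R$ is *intersecting $\varepsilon$-convex* if all such pairs satisfy

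$$g(A)+g(B)\le g(A\cup B)+g(A\cap B)+\varepsilon .$$

This property is preserved when we add to $g$ a constant or a function $A\mapsto x(A)$.

*Theorem 1:* Let $G$ and $H$ be intersecting families, and let $g:G\to\mathbb R$ and $h:H\to\mathbb R$ be such that $g$ and $-h$ are intersecting $\varepsilon$-convex. Assume that

$$\sum_{i=1}^k g(A_i)\le\sum_{j=1}^l h(B_j)\tag{1}$$

whenever $A_1,\dots,A_k\in G$ and $B_1,\dots,B_l\in H$ are partitions of the same subset of $S$. Then there is an $x\in\mathbb R^S$ with

$$x(A)\ge g(A)-\delta\quad(A\in G),\qquad x(B)\le h(B)+\delta\quad(B\in H),\tag{2}$$

where $\delta=(28\ln n+12)\,\varepsilon$.

For $\varepsilon=0$ this is the intersecting form of Frank's (1982) separation theorem. The proof needs two lemmas.

The *marginals* of a random set $X\subseteq S$ are the numbers $P(s\in X)$. With an independent copy $X'$ of $X$, put $X^+=X\cup X'$ and $X^-=X\cap X'$. These operations turn a marginal $q$ into

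$$q^+=2q-q^2\qquad\text{and}\qquad q^-=q^2 .$$

For $\sigma\in\{+,-\}^t$, let $X^\sigma$ be the result of applying them in the order given by $\sigma$.

*Lemma 2:* Let $X$ and $Y$ have the same marginals. Choose $\sigma\in\{+,-\}^t$ uniformly and, given $\sigma$, draw $X^\sigma$ and $Y^\sigma$ independently. Then

$$P(X^\sigma\ne Y^\sigma)\le\frac n2\Big(\frac34\Big)^{t/2}.$$

*Proof:* Let $b(q)=\sqrt{q(1-q)}\le\frac12$. The Cauchy–Schwarz inequality gives

$$b(q^+)+b(q^-)=b(q)\Big(\sqrt{(2-q)(1-q)}+\sqrt{(1+q)q}\Big)\le\sqrt3\,b(q).$$

Hence the common marginal $q^\sigma$ of an element $s$ satisfies $E\,b(q^\sigma)\le\frac12(3/4)^{t/2}$. Given $\sigma$, the two sets disagree at $s$ with probability $2b(q^\sigma)^2\le b(q^\sigma)$. Now sum over $s$. □

Let $\bar G$ consist of all disjoint unions of members of $G$, including $\emptyset$. For $X\in\bar G$ and an integer $k\ge0$ define

$$g_k(X)=\max\sum_i\big(g(A_i)-k\varepsilon\big),$$

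where the maximum ranges over the partitions of $X$ into members $A_i$ of $G$. In particular, $g_k(\emptyset)=0$. The next lemma is a quantitative version of Lemma 11 of Faigle (1989).

*Lemma 3:* If $g$ is intersecting $\varepsilon$-convex, then $\bar G$ is closed under union and intersection, and for all $X,Y\in\bar G$,

$$g_{k+1}(X)+g_{k+1}(Y)\le g_k(X\cup Y)+g_k(X\cap Y).$$

*Proof:* Put the blocks of optimal partitions for the left-hand side into one list $L$, say of length $m$, and let $R$ be an empty list. As long as two entries $A,B$ of $L$ intersect, replace them by $A\cup B$ and append $A\cap B$ to $R$.

Each step shortens $L$, so there are at most $m$ steps. A step preserves the union of $L$. Taken over both lists, it preserves the number of entries and the sum of their indicator functions, and it lowers the sum of their values by at most $\varepsilon$.

At the end, $L$ is a partition of $X\cup Y$, and therefore $R$ is a partition of $X\cap Y$. The total loss is at most $m\varepsilon$, which is made up by reducing the charge on each of the $m$ blocks from $(k+1)\varepsilon$ to $k\varepsilon$. □

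*Proof of Theorem 1:* Let $d\ge0$ be the least $\delta$ for which (2) has a solution $x$, and suppose $d>0$. Subtracting $x$ from $g$ and $h$ does not affect the hypotheses. So, writing $f=-h$, we may assume $g\le d$ and $f\le d$.

Linear programming duality provides weights $y_A\ge0$ $(A\in G)$ and $z_B\ge0$ $(B\in H)$ of total sum $1$ such that

$$\sum_A y_A1_A=\sum_B z_B1_B,\qquad \sum_A y_A\,g(A)+\sum_B z_B\,f(B)=d .$$

Let $X$ equal $A$ with probability $y_A$ and $\emptyset$ with the remaining probability. Define $Y$ from the $z_B$ in the same way. Then $X$ and $Y$ have the same marginals.

Applied to independent copies of a random member $Z$ of $\bar G$, Lemma 3 gives

$$E\,g_{k+1}(Z)\le\tfrac12E\,g_k(Z^+)+\tfrac12E\,g_k(Z^-),$$

and the same holds for $f$ on $\bar H$. After $t$ applications we have

$$d-t\varepsilon\le E\,g_t(X)+E\,f_t(Y)\le E\big(g_0(X^\sigma)+f_0(Y^\sigma)\big).$$

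If $X^\sigma=Y^\sigma$, the last integrand is at most $0$ by (1). It is always at most $2nd$, since a partition has at most $n$ blocks. Thus Lemma 2 yields

$$d-t\varepsilon\le n^2(3/4)^{t/2}\,d .$$

Take $t=\lceil 2\ln(2n^2)/\ln(4/3)\rceil\le14\ln n+6$. The right-hand side is then at most $d/2$, and so $d\le2t\varepsilon$. □

The order of the error cannot be improved, even if $G=H$ and $g=h$.

*Example 4:* Arrange $n=m^2$ elements in $m$ columns of height $m$. Let $G=H$ consist of the sets that meet every column in a non-empty initial segment. For $A\in G$, let $\nu_A$ be the distribution of the height of $A$ in a uniformly chosen column. Put

$$g(A)=h(A)=\tfrac\varepsilon2\operatorname{ent}(\nu_A),$$

where ent denotes entropy in bits. If $\nu=\frac12(\nu_A+\nu_B)$, then also $\nu=\frac12(\nu_{A\cup B}+\nu_{A\cap B})$. For each of these two representations, the average entropy of the two components lies between $\operatorname{ent}(\nu)-1$ and $\operatorname{ent}(\nu)$. Hence $g$ and $-h$ are intersecting $\varepsilon$-convex. Condition (1) is trivial because any two members of $G$ intersect.

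Let $A_1,\dots,A_m$ have as height vectors the cyclic shifts of $(1,\dots,m)$, and let $B_j$ have constant height $j$. Then $\sum1_{A_j}=\sum1_{B_j}$, while $g(A_j)=\frac\varepsilon2\log_2m$ and $h(B_j)=0$. So (2) forces $\delta\ge\frac\varepsilon8\log_2n$. □

## 3 Games on Crossing Families

From now on $n\ge2$. We consider games $\Gamma=(S,F,v,v_0)$, where $F$ is a family of non-empty *feasible coalitions* containing $S$, and $v:F\to\mathbb R$ satisfies $v(S)=v_0$.

*Definition:* The *deficiency* $d(\Gamma)$ is the least $\delta\ge0$ for which some $x\in\mathbb R^S$ satisfies

$$x(S)=v_0\qquad\text{and}\qquad x(A)\ge v(A)-\delta\quad\text{for all }A\in F.$$

These vectors form the strong $\delta$-core of Shapley and Shubik (1966). The core is non-empty exactly when $d(\Gamma)=0$.

Two sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $S\setminus(A\cup B)$ are all non-empty. The family $F$ is *crossing* if it contains the union and the intersection of any two of its members that cross. We call $\Gamma$ *crossing $\varepsilon$-convex* if $F$ is crossing and every crossing pair $A,B\in F$ satisfies

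$$v(A)+v(B)\le v(A\cup B)+v(A\cap B)+\varepsilon .\tag{3}$$

A list of coalitions, with repetitions allowed, is *cross-free* if no two of its entries cross. The following condition is necessary for a non-empty core.

(C) Every cross-free list $A_1,\dots,A_k\in F$ with $\sum1_{A_i}=m\cdot1_S$ satisfies $\sum v(A_i)\le m\,v_0$.

For $\varepsilon=0$ it is also sufficient (Faigle 1989, Proposition 14).

*Theorem 5:*

a) Every crossing $\varepsilon$-convex game with $n$ players that satisfies (C) has

$$d(\Gamma)\le\varepsilon\big(\tfrac12\sqrt n+28\ln n+12\big).$$

b) For every $n\ge5$ there is such a game with

$$d(\Gamma)\ge\varepsilon\big(\tfrac12\lfloor\sqrt{n-1}\rfloor-1\big).$$

*Proof:* For part a), fix a player $s$ and put $\kappa=\frac12\varepsilon\sqrt n$. On the ground set $S\setminus\{s\}$ define

$$G=\{A\in F:s\notin A\},\qquad g(A)=v(A)-\kappa,$$

$$H=\{D\ne\emptyset:s\notin D,\ S\setminus D\in F\},\qquad h(D)=v_0-v(S\setminus D)+\kappa .$$

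Two intersecting members of $G$ are nested or cross. Two intersecting members of $H$ are nested or have crossing complements. Hence $G$ and $H$ are intersecting families, and $g$ and $-h$ are intersecting $\varepsilon$-convex.

To verify (1), let $A_1,\dots,A_k\in G$ and $D_1,\dots,D_l\in H$ partition the same non-empty set. We must show that

$$W:=\sum_i v(A_i)+\sum_j v(S\setminus D_j)\le l\,v_0+(k+l)\kappa .\tag{4}$$

Suppose some $A_i$ and $D_j$ intersect and are not nested. Then $A_i$ and $S\setminus D_j$ cross. Their intersection is $A_i\setminus D_j$ and their union is $S\setminus(D_j\setminus A_i)$. Delete $A_i\cap D_j$ from both $A_i$ and $D_j$. This gives two partitions of a common set, again into $k$ members of $G$ and $l$ members of $H$. By (3), it lowers $W$ by at most $\varepsilon$.

Repeat this step as long as possible. Each step deletes at least one player and makes one more pair $A_i,D_j$ disjoint. So the number of steps is at most

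$$\min(n,kl)\le\sqrt{nkl}\le\tfrac12(k+l)\sqrt n .$$

When the process stops, the list $A_1,\dots,A_k,S\setminus D_1,\dots,S\setminus D_l$ is cross-free, and its indicator functions add up to $l\cdot1_S$. By (C), its value is at most $l\,v_0$. This proves (4).

Theorem 1 now gives a vector on $S\setminus\{s\}$, which we extend so that $x(S)=v_0$. The inequalities (2) say that $x(A)\ge v(A)-\kappa-\delta$ for every $A\in F$ other than $S$, with $\delta\le(28\ln n+12)\varepsilon$. Part a) follows.

For part b), let $b=\lfloor\sqrt{n-1}\rfloor$ and place $b^2$ of the players in a $b\times b$ array. At least one player $s$ stays outside. Call a non-empty subset of a single row a *row set*, and define *column sets* likewise. The feasible coalitions are $S$, the row sets $A$, and the complements of the column sets $D$. Their values are

$$v_0=0,\qquad v(A)=\varepsilon\big(\tfrac12|A|-1\big),\qquad v(S\setminus D)=\varepsilon\big(\tfrac12|D|-1\big).$$

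Two row sets can cross only within one row. Their union and intersection are then row sets with the same total value. The same applies to two complements of column sets. Finally, $A$ crosses $S\setminus D$ exactly when $A$ and $D$ share a player and neither is a singleton. The shared player is unique, and passing to the intersection and the union deletes this player from both $A$ and $D$. The resulting coalitions are feasible and the total value falls by exactly $\varepsilon$. So the game is crossing $\varepsilon$-convex.

To check (C), take a cross-free list whose indicator functions add up to a multiple of $1_S$. We may discard the copies of $S$. Let the remaining entries be $A_1,\dots,A_k$ and $S\setminus D_1,\dots,S\setminus D_l$. Comparing a player $u$ of the array with $s$, we see that $u$ lies in equally many $A_i$ and $D_j$, say in $m_u$ of each. The value of the list is therefore

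$$\varepsilon\Big(\sum_u m_u-k-l\Big).$$

Since the list is cross-free, either all $A_i$ containing $u$ or all $D_j$ containing $u$ equal $\{u\}$. Hence $\sum_u m_u\le k+l$, and (C) holds.

Now consider the $b$ full rows and the complements of the $b$ full columns. Their indicator functions add up to $b\cdot1_S$. If $x(S)=0$, one of these coalitions therefore receives at most $0$, whereas each is worth $\varepsilon(\frac12b-1)$. □

*Remark:* Theorem 5 also locates the deficiency of a crossing $\varepsilon$-convex game that violates (C). Let $d_0\ge0$ be the least amount that must be subtracted from the values of all proper coalitions to make (C) true. Clearly $d_0\le d(\Gamma)$. The subtraction preserves (3) for crossing pairs, so $d(\Gamma)-d_0$ obeys the bound in part a). □

The term $\sqrt n$ is caused by the exemption of the pairs with $A\cup B=S$.

*Corollary 6:* Let $F$ be intersecting and $v$ intersecting $\varepsilon$-convex. Assume that $\sum v(A_i)\le v_0$ for every partition of $S$ into feasible coalitions $A_i$. Then

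$$d(\Gamma)\le(56\ln n+24)\,\varepsilon .$$

*Proof:* Apply Theorem 1 with $G=F$, $g=v$, $H=\{S\}$ and $h(S)=v_0$. The resulting vector has $|x(S)-v_0|\le\delta$. Adjust one coordinate so that $x(S)=v_0$. No coalition loses more than a further $\delta$. □

## 4 Fully Convex Games

Call $\Gamma$ *fully $\varepsilon$-convex* if $F_0=F\cup\{\emptyset\}$ is closed under union and intersection and, with $v(\emptyset)=0$, inequality (3) holds for *all* $A,B\in F_0$. This covers unrestricted cooperation, as well as treaties that oblige one player to follow another into a coalition. No condition like (C) is needed here.

*Theorem 7:*

a) There is an absolute constant $K$ such that every fully $\varepsilon$-convex game with $n$ players has

$$d(\Gamma)\le\varepsilon\,(\log_2\log_2n+K).$$

b) As $n\to\infty$, there are superadditive fully $\varepsilon$-convex games with $n$ players and all coalitions feasible such that

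$$d(\Gamma)\ge(1-o(1))\,\varepsilon\log_2\log_2n .$$

The double logarithm reflects the doubly exponential speed of polarization near $0$ and $1$ (Arıkan and Telatar 2009). We capture it in a potential function. For $0<q<1$ let

$$w(q)=-\log_2\min(q,1-q),\qquad L(q)=\log_2\max\big(w(q)-3,\,1\big),\qquad \Lambda(q)=L(q)+10^4q^2 .$$

*Lemma 8:* For all $0<q<1$ we have $\Lambda(q^+)+\Lambda(q^-)\ge2\Lambda(q)+1$.

*Proof:* Since $q^\pm=q\pm q(1-q)$, the quadratic term contributes $2\cdot10^4q^2(1-q)^2$ to $\Lambda(q^+)+\Lambda(q^-)-2\Lambda(q)$. Write $w=w(q)$.

If $w<6$, this contribution exceeds $4.7$. This suffices because $L\ge0$ and $2L(q)+1<4.2$.

If $w\ge6$, one of the numbers $w(q^+),w(q^-)$ equals $2w$ and the other is at least $w-1$. The identity

$$(2w-3)(w-4)=2(w-3)^2+(w-6)$$

then gives $L(q^+)+L(q^-)\ge2L(q)+1$. □

A random set is *$q$-uniform* if all its marginals equal $q$.

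*Proof of Theorem 7:* For part a), suppose $d=d(\Gamma)>0$. After subtracting an optimal allocation from $v$, we may assume $v_0=0$ and $v\le d$. Define

$$\psi(q)=\max\{E\,v(X):X\text{ is a }q\text{-uniform random member of }F_0\}.$$

This is the value of a parametric linear program, so $\psi$ is continuous on $[0,1]$. The dual of the program defining $d(\Gamma)$ gives a $p$ with $\psi(p)=d$.

A $q$-uniform set lies outside $\{\emptyset,S\}$ with probability at most $n\min(q,1-q)$. Hence $\psi(q)\le d/n$ outside the interval $I=[n^{-2},1-n^{-2}]$. In particular, $p\in I$.

Applying (3) to two independent copies of an optimal random set yields

$$2\psi(q)\le\psi(q^+)+\psi(q^-)+\varepsilon .$$

By Lemma 8, the function $\Psi=\psi+\varepsilon\Lambda$ therefore satisfies

$$2\Psi(q)\le\Psi(q^+)+\Psi(q^-).$$

Let $q$ be the largest maximizer of $\Psi$ on $J=[n^{-4},1-n^{-4}]$. If $q\in I$, then $q^+,q^-\in J$, and $q^+>q$ is another maximizer, which is impossible. Thus $q\notin I$, and

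$$d\le\Psi(p)\le\Psi(q)\le\frac dn+\varepsilon\big(\log_2(4\log_2n)+10^4\big).$$

Part a) follows, since $(\log_2\log_2n)/(n-1)$ is bounded.

For part b), let $n\ge16$ and let $r$ be the largest integer with $r^{2r}\le n$. Then

$$\log_2(r+1)=(1-o(1))\log_2\log_2n .$$

Give every player a *type*, which is an $r$-element subset of $\{1,\dots,r^2\}$, in such a way that all types occur. Let $A_j$ be the set of players whose type contains $j$. For $X\subseteq S$ put

$$a(X)=\min\Big\{|T|:\ \emptyset\ne T\subseteq\{1,\dots,r^2\},\ \bigcap_{j\in T}A_j\subseteq X\Big\}.$$

Then $a(\emptyset)=r+1$ and $a(A_j)=a(S)=1$. Moreover,

$$a(X\cup Y)\le\min\big(a(X),a(Y)\big),\qquad a(X\cap Y)\le a(X)+a(Y),$$

so that $a(X\cup Y)\,a(X\cap Y)\le2a(X)a(Y)$. Consequently

$$u(X)=\varepsilon\log_2\frac{r+1}{a(X)}$$

satisfies (3) for all pairs, and $u(\emptyset)=0$. (This logarithmic weight is akin to the one in Alekseev's (1969) lower bound for selection networks.)

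Put $v(X)=u(X)-\varepsilon$ for $X\ne\emptyset$. Then (3) persists for intersecting pairs, and for disjoint non-empty pairs it improves to $v(X)+v(Y)\le v(X\cup Y)$. So the game is superadditive and fully $\varepsilon$-convex.

Every $A_j$ is worth $v_0=\varepsilon(\log_2(r+1)-1)$. If $x(S)=v_0$, the average of the numbers $x(A_j)$ is $v_0/r$. Hence $d(\Gamma)\ge(1-1/r)\,v_0$. □

*Remark:* The games in part b) satisfy the hypotheses of Corollary 6. The worst deficiency in that intermediate class therefore lies between the orders $\varepsilon\log\log n$ and $\varepsilon\log n$. We have not determined it. □

## 5 Cost Games and Relative Errors

A *cost game* $(S,F,c)$ consists of a family $F$ of non-empty coalitions covering $S$ and a function $c:F\to\mathbb R_+$. Let $\gamma$ be the least total cost of a cover of $S$ by feasible coalitions. The largest amount that can be charged without provoking a coalition to leave is

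$$\gamma^*=\max\{x(S):x\ge0,\ x(A)\le c(A)\text{ for all }A\in F\}\le\gamma .$$

Fix $0\le\theta\le1$. The game is *crossing $\theta$-submodular* if $F$ is crossing and every crossing pair $A,B\in F$ satisfies

$$c(A\cup B)+\theta\,c(A\cap B)\le c(A)+c(B).\tag{5}$$

It is *intersecting $\theta$-submodular* if $F$ is intersecting and (5) holds for all intersecting pairs. Thus a merger saves at least the fraction $\theta$ of the cost of the overlap. Put

$$\alpha=\log_2(2-\theta),\qquad \rho=2(4\ln n)^\alpha-1 .$$

*Theorem 9:*

a) Every intersecting $\theta$-submodular cost game satisfies $\gamma\le\rho\,\gamma^*$. Every crossing $\theta$-submodular cost game satisfies $\gamma\le2\rho\,\gamma^*$.

b) If $n+1$ is a power of $2$, there is an intersecting $\theta$-submodular cost game with $\gamma^*>0$ and

$$\gamma\ge\tfrac12\big(\log_2(n+1)\big)^\alpha\,\gamma^*.$$

For $\theta=1$ we get $\rho=1$, which is the cost analogue of Proposition 12 of Faigle (1989). For $\theta=0$ we recover the set cover bound up to a constant factor. We first treat set functions defined on all subsets.

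*Lemma 10:* Let $f$ be a monotone function on the subsets of $S$ with $f(\emptyset)=0$ that satisfies (5) for all pairs. Then there is an $x\ge0$ with $x(X)\le f(X)$ for all $X\subseteq S$ and $x(S)\ge f(S)/\rho$.

*Proof:* Let $\tau$ be the largest possible $x(S)$. By duality and monotonicity,

$$\tau=\min\Big\{\sum_{X\ne\emptyset}\lambda_Xf(X):\lambda\ge0,\ \sum_{X\ne\emptyset}\lambda_X1_X=1_S\Big\}.$$

Let $\varphi(q)$ be the minimum of $E f(X)$ over all $q$-uniform random sets $X$. The function $\varphi$ is convex and piecewise linear, with $\varphi(1)=f(S)$. It has three further properties.

(i) $\varphi(q)=q\tau$ for $q\le1/n$. Indeed, $\varphi(q)\ge q\tau$ always holds. An optimal $\lambda$ has total weight at most $n$, so $q\lambda$ can be completed to a probability distribution by putting weight on $\emptyset$.

(ii) $\varphi$ is affine on $[1-1/n,1]$. Indeed, for $0<z\le1/n$, a $(1-z)$-uniform set differs from $S$ with probability at most $nz$. Its distribution is thus a mixture of $S$, with weight $1-nz$, and a $(1-1/n)$-uniform set. So $\varphi$ lies on or above its chord on this interval, and convexity gives equality.

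(iii) For all $p,q\in[0,1]$,

$$\varphi(p+q-pq)+\theta\,\varphi(pq)\le\varphi(p)+\varphi(q).$$

This is (5) applied to independent optimal random sets.

Letting $q\to0$ in (iii) and using (i), we find that the right derivative satisfies

$$(1-p)\,\varphi'(p)\le\tau(1-\theta p)\qquad(0\le p<1).$$

If $\tau=0$, this gives $f(S)=0$ and we are done. Otherwise scale so that $\tau=1$. Put $\eta=1-\theta=2^\alpha-1$ and $e(q)=\varphi(q)-q$. Then

$$e'(p)\le\frac{\eta}{1-p}.\tag{6}$$

In particular, $e(q)-e(q^-)\le\eta\ln(1+q)\le\eta$ for $q<1$. Taking $p=q$ in (iii), we obtain

$$e(q^+)\le2e(q)-\theta\,e(q^-)+\eta q^2\le(1+\eta)\,e(q)+2\eta,$$

that is,

$$e(q^+)+2\le2^\alpha\big(e(q)+2\big).\tag{7}$$

Choose the integer $k\ge0$ with $\frac12<2^{-k}\ln n\le1$, and let $q_0=1-\exp(-2^{-k}\ln n)$. By (6), $e(q_0)\le\eta$. Applying $q\mapsto q^+$ exactly $k$ times leads from $q_0$ to $1-1/n$. By (ii) and (6), $e(1)\le e(1-1/n)+\eta$. Hence (7) gives

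$$f(S)+1=e(1)+2\le2^{\alpha k}(2+\eta)+\eta\le2\cdot2^{\alpha(k+1)}\le2(4\ln n)^\alpha .\qquad\square$$

*Proof of Theorem 9:* For part a), let $\hat c(X)$ be the least cost of a cover of $X$ by feasible coalitions. This function is monotone, with $\hat c(\emptyset)=0$, $\hat c(S)=\gamma$, and $\hat c\le c$ on $F$.

Given $X,Y\subseteq S$, put cheapest covers of $X$ and $Y$ into one list $L$ and run the merging process of Lemma 3. By (5), the cost of $L$ plus $\theta$ times the cost of $R$ never increases. (For nested pairs, (5) holds because $c\ge0$.) At the end, the entries of $L$ are disjoint and cover $X\cup Y$. Every player of $X\cap Y$ was initially covered at least twice, so $R$ covers $X\cap Y$. Thus

$$\hat c(X\cup Y)+\theta\,\hat c(X\cap Y)\le\hat c(X)+\hat c(Y).\tag{8}$$

In the intersecting case every step is permitted, and Lemma 10 with $f=\hat c$ proves the claim.

In the crossing case a step may be unavailable, but only if two entries of $L$ have union $S$. Then $\gamma\le\hat c(X)+\hat c(Y)$. So (8) holds whenever $\hat c(X)$ and $\hat c(Y)$ are both less than $\gamma/2$.

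It follows that $f=\min(\hat c,\gamma/2)$ satisfies (5) for all pairs. If $f(X)$ and $f(Y)$ are both less than $\gamma/2$, use (8). If, say, $f(X)=\gamma/2$, use $f(X\cup Y)\le f(X)$ and $f(X\cap Y)\le f(Y)$. Lemma 10 now gives $\gamma^*\ge\gamma/(2\rho)$.

Part b) is trivial for $\alpha=0$, so let $\alpha>0$. We take a power of the standard set cover example (see Vazirani 2001). Let $S$ consist of the non-zero vectors of $\mathrm{GF}(2)^m$, where $n=2^m-1$. For $a\in S$ put $H_a=\{s\in S:a\cdot s=1\}$. Let $N(X)$ be the least number of sets $H_a$ needed to cover $X$. All non-empty coalitions are feasible, with $c(X)=N(X)^\alpha$.

Let $i=N(X)\le j=N(Y)$. Concavity of $t\mapsto t^\alpha$ gives

$$(i+j)^\alpha-j^\alpha\le(2i)^\alpha-i^\alpha=(1-\theta)\,i^\alpha .$$

Since $N(X\cup Y)\le i+j$ and $N(X\cap Y)\le i$, inequality (5) holds for all pairs. In particular, $c$ is subadditive and $\gamma=c(S)$.

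Fewer than $m$ linear forms have a common non-trivial zero, while the $m$ coordinate forms do not. Hence $\gamma=m^\alpha$. On the other hand, each player lies in $2^{m-1}$ of the $2^m-1$ sets $H_a$, and each of these costs $1$. Adding their constraints gives $\gamma^*<2$. Finally $\gamma^*>0$, because all costs are positive. □

## References

- Ajayi T, Lee T, Schaefer A (2019) Approximate submodularity and its implications in discrete optimization. arXiv:1901.09209
- Alekseev VE (1969) Sorting algorithms with minimum memory. *Kibernetika* 5(5):99–103 (in Russian)
- Arıkan E (2009) Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans Inform Theory* 55:3051–3073
- Arıkan E, Telatar E (2009) On the rate of channel polarization. *Proc IEEE Int Symp Inform Theory*, 1493–1495
- Bando K, Hirai T, Imamura K, Mizutani R (2026) Core nonemptiness for 2/3-convex games. arXiv:2611.16207
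- Chierichetti F, Dasgupta A, Kumar R (2020) On additive approximate submodularity. arXiv:2010.02912
- Chvátal V (1979) A greedy heuristic for the set-covering problem. *Math Oper Res* 4:233–235
- Dütting P, Kesselheim T, Lucier B (2020) An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. *Proc 61st IEEE Symp Found Comput Sci*, 306–317
- Edmonds J, Giles R (1977) A min-max relation for submodular functions on graphs. *Annals of Discrete Math* 1:185–204
- Faigle U (1989) Cores of games with restricted cooperation. *Zeitschrift für Operations Research* 33:405–422
- Feige U, Feldman M, Talgam-Cohen I (2020) Approximate modularity revisited. *SIAM J Comput* 49:67–97
- Frank A (1982) An algorithm for submodular functions on graphs. *Annals of Discrete Math* 16:97–120
- Kalton NJ, Roberts JW (1983) Uniformly exhaustive submeasures and nearly additive set functions. *Trans Amer Math Soc* 278:803–816
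- Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Math* 13:383–390
- Mizutani R (2024) A polynomial algorithm for minimizing $k$-distant submodular functions. arXiv:2407.05127
- Shapley LS (1971) Cores of convex games. *Int J Game Theory* 1:11–26
- Shapley LS, Shubik M (1966) Quasi-cores in a monetary economy with nonconvex preferences. *Econometrica* 34:805–827
- Vazirani VV (2001) *Approximation algorithms*. Springer, Berlin
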